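\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PIS}{\mathrm{PIS}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{A Lower Bound and a Zigzag Stopping Rule for Ranking and Selection with Two Separately Simulated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study procedures that select the better of two systems when each system is simulated on its own processor and the processors do not communicate until both have stopped. We normalize the worst-case expected sample size so that the classical rule with error probability $\alpha<1/2$ costs $z_\alpha^2$. For normal samples, we prove that every such procedure costs at least $z_\alpha^2-2$, even with known variances and shared randomness. The classical rule is nevertheless not optimal. We construct a pair of opposite zigzag stopping boundaries that need no knowledge of the variances. They cost strictly less than $z_\alpha^2$ in the central limit theorem regime, for all sample distributions with finite positive variances. In the moderate deviation regime, for sub-Gaussian samples, they save any constant below $2-2\log2\approx0.61$. For normal samples in that regime, the largest possible saving therefore lies between $0.61$ and $2$.
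\end{abstract}

\section{Introduction}

A ranking and selection (R\&S) procedure for two simulated systems must keep the probability of incorrect selection (PIS) below $\alpha$ whenever the means differ by at least $\delta$. Dong and Zhu \cite{DZ} analyze such procedures for general sample distributions in three asymptotic regimes. In each regime they give a version in which neither system uses information about the other, and they point out its use for parallel simulation. For instance, system $i$ may be sampled until $2z_\alpha^2S_i^2(n)/n<\delta^2$, where $S_i^2(n)$ is its sample variance and $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution. We call a procedure \emph{separated} if each sample size is determined by the output of that system alone and by a random seed agreed in advance. Rinott's two-stage procedure \cite{Rinott} is another example.

This paper asks how far these rules can be improved while remaining separated. We measure cost by the worst-case expected sample size, normalized so that the classical fixed-sample rule \cite{Bechhofer} costs $z_\alpha^2$. One might expect no improvement at all. A processor cannot tell whether its system is ahead, and for estimating a single normal mean with known variance a fixed sample size is minimax \cite{SteinWald,Wolfowitz}. We show that this expectation is wrong, but that for normal samples it is wrong by at most an additive constant.

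Our first result is the lower bound $z_\alpha^2-2$, which holds for normal samples and all $\alpha<1/2$ and $\delta>0$. The strongest earlier bounds we know for this problem are those that also hold for procedures that communicate. Minimizing the worst-case expected sample size over such procedures is the Kiefer--Weiss problem \cite{KW,Anderson,Lai}. Hoeffding's argument \cite{Hoeffding} gives the bound $z_\alpha^2-(2+o(1))z_\alpha$ as $\alpha\to0$. A loss of order $z_\alpha$ is unavoidable in bounds of this kind, because communication really does save that much (\S\ref{sec:compare}). We remove this loss in \S\ref{sec:lower} by using the independence of the two stopping decisions.

Our second result is a separated procedure that beats the fixed-sample cost. Each processor perturbs the stopping boundary of \cite{DZ} by a zigzag function of its own sample mean, and the two zigzags have opposite signs. We analyze it in the central limit theorem regime in \S\ref{sec:clt} and in the moderate deviation regime in \S\ref{sec:md}. Some asymmetry is necessary. In the symmetric normal problem with $\alpha\le0.01$, two processors that follow the same rule cannot save anything. The effect resembles Witsenhausen's counterexample \cite{Wits}, where nonlinear strategies beat linear ones in a decentralized Gaussian problem.

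The parallel R\&S procedures of \cite{Luo,Ni} exchange information in order to screen systems. In the decentralized Wald problem \cite{TH}, the observers stop separately, but each observes data that are informative about the hypothesis being tested. The model closest to ours is that of Shah and Cameron \cite{SC}, who also allow a shared seed and an unrestricted final analysis. They determine, up to constant factors, the cost of local stopping for simultaneous confidence intervals for many bounded means. Bounds up to constant factors do not detect the effects studied here. To our knowledge, both the lower bound and the suboptimality of fixed sample sizes among separated procedures are new. We do not determine the exact additive constant.

\section{The Limits of Separated Sampling}

System $i\in\{1,2\}$ produces $X_{i,k}=\mu_i+\varepsilon_{i,k}$, $k\ge1$. The two noise sequences are independent, and each is i.i.d.\ with mean zero and variance $\sigma_i^2\in(0,\infty)$. As in \cite{DZ}, the noise distributions stay fixed while the means vary. We write $\bar X_i(n)$ and $S_i^2(n)$ for the sample mean and sample variance.

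A \emph{separated procedure} consists of a seed $U$ independent of the data, two sample sizes $N_1,N_2$, and a selection. Each $N_i$ is an almost surely finite stopping time of the filtration $\sigma(U,X_{i,1},\dots,X_{i,n})$. The selection is any measurable function of $U$ and of all the samples drawn. Fix weights $p_1,p_2>0$ with $p_1+p_2=1$, and define
$$\PIS=\sup_{|\mu_1-\mu_2|\ge\delta}P(\text{the smaller mean is selected}),\qquad
\Cost=\sup_{\mu_1,\mu_2}\ \delta^2\sum_{i=1}^2\frac{p_i^2\,E N_i}{\sigma_i^2}.$$
Up to rounding, the sample sizes $n_i=z_\alpha^2\sigma_i^2/(p_i\delta^2)$ of \cite{DZ} have $\Cost=z_\alpha^2$, and $\PIS=\alpha$ for normal samples. Two choices of weights are of particular interest. i) If $p_i=\sigma_i/(\sigma_1+\sigma_2)$, then $\Cost$ is the worst-case expected total sample size multiplied by $\delta^2/(\sigma_1+\sigma_2)^2$. ii) If $p_i=1/2$, then $n_i$ is the sample size targeted by the parallel rule quoted in the introduction. Throughout, $0<\alpha<1/2$.

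We next collect some facts about Brownian motion. Let $\phi_v$ be the $N(0,v)$ density, $\phi=\phi_1$, and let $\bar\Phi$ be the standard normal tail. The first passage density to a level $a>0$ is $f_a(s)=(a/s)\phi_s(a)$. It increases on $(0,a^2/3]$ and decreases afterwards. The reflection principle and the strong Markov property give
\begin{equation}\label{eq:passage}
\int_0^v f_a(s)\,ds=2\bar\Phi(a/\sqrt v),\qquad
\phi_v(a+|x|)=\int_0^v f_a(s)\phi_{v-s}(x)\,ds .
\end{equation}

Under $P_\mu$, let $W$ be a Brownian motion with drift $\mu$ and unit variance, and put $\bar W(t)=W(t)/t$. Following \cite{SteinWald,Wolfowitz}, we use a flat prior, that is, the $\sigma$-finite measure $\bar P=\int P_\mu\,d\mu$. For a stopping time $T>0$, write $Y=\bar W(T)$ and $V=1/T$. On $\mathcal F_T\cap\{T<\infty\}$ we have $dP_\mu/dP_0=\phi_V(Y-\mu)/\phi_V(Y)$. Integrating over $\mu$ gives $d\bar P/dP_0=1/\phi_V(Y)$, and hence
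\begin{equation}\label{eq:lr}
dP_\mu=\phi_V(Y-\mu)\,d\bar P .
\end{equation}
By time inversion, $v\mapsto\bar W(1/v)$ is a standard Brownian motion started at $\mu$. Brownian motion started from Lebesgue measure is reversible. Thus, under $\bar P$ and in the filtration of $W$, the process $\bar W(1/v)$ has Lebesgue marginals and is a standard Brownian motion as $v$ \emph{decreases}. This is Chernoff's time scale \cite{Chernoff}.

For normal samples, $\delta\sigma_i^{-2}\sum_{k\le n}X_{i,k}$ is a Brownian motion $W_i$ with drift $\mu_i/\delta$, observed at $t=n\delta^2/\sigma_i^2$. In the \emph{Brownian model} we measure the means in units of $\delta$ and allow arbitrary stopping times $T_i$ of $(U,W_i)$. The indifference zone is then $1$, and $\Cost=\sup\sum_ip_i^2ET_i$.

\subsection{The Lower Bound}\label{sec:lower}

The following theorem is not asymptotic, and the procedure may depend on the variances.

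\begin{theorem}\label{th:lower}
Suppose that the samples are normal.
\begin{enumerate}
\item[(a)] Every separated procedure satisfies $\PIS\ge\bar\Phi(\sqrt{\Cost+2})$. In particular, $\PIS\le\alpha$ implies
$$\Cost\ge z_\alpha^2-2 .$$
\item[(b)] Suppose also that $\sigma_1=\sigma_2$, $p_1=p_2$, and $N_1,N_2$ are obtained by applying one and the same function to the seed and to the respective samples. Then $\PIS\le\alpha\le0.01$ implies $\Cost\ge z_\alpha^2$.
\end{enumerate}
\end{theorem}

The processors can try to avoid near-ties by stopping with their sample means in different sets. To do so, they must move the distribution of the stopped sample mean under $\bar P$ away from Lebesgue measure. Lemma \ref{lm:flat} shows that this increases an effective variance $A$ by twice the mean squared displacement. Lemma \ref{lm:tangent} shows that a displacement $d$ is worth at most $d^2/2$ in variance, apart from the additive constant $2$. Both lemmas are proved in the appendix. The function $A$ is a potential of the kind used in Skorokhod embedding \cite{CW}.

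For $M\ge1$, write $\avg{g}=(2M)^{-1}\int_{-M}^Mg(\theta)\,d\theta$.

\begin{lemma}\label{lm:flat}
Let $T\ge1$ be a stopping time that is finite $\bar P$-almost everywhere. Let $\nu(dy,dv)=\nu^Y(dy)\pi(y,dv)$ be the image of $\bar P$ under $(Y,V)$, where $\pi$ is a probability kernel. Define
$$q(s,x)=\int_{v>s}\phi_{v-s}(x-y)\,\nu(dy,dv),\qquad A(x)=\int_0^\infty q(s,x)\,ds .$$
\begin{enumerate}
\item[(a)] For all $x$, $q(s,x)\le1$ if $s>0$ and $q(s,x)=1$ if $s<0$. Every interval of length one has $\nu^Y$-measure at most $3$.
\item[(b)] There is a nondecreasing map $y(\theta)$, with $|y(\theta)-\theta|\le1$, that carries Lebesgue measure to $\nu^Y$. With $\mathcal E=\avg{(y(\theta)-\theta)^2}$ and absolute implied constants,
$$\avg{\int v\,\pi(y(\theta),dv)}=\avg{E_\theta V}+O(1/M),\qquad
\avg{A(y(\theta))}=\avg{E_\theta V}+2\mathcal E+O(1/M).$$
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:tangent}
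Let $c\ge9/2$. There are $m,m_0>0$, depending only on $c$, such that for every $d\ge0$ and every measurable $Q:(0,2/c]\to[0,1]$,
\begin{align}
\frac12\int f_{1+d}\,Q&\ \ge\ \bar\Phi(\sqrt{c+2})+m\left(\int Q-\frac{d^2}2-\frac1c\right),\label{eq:tan}\\
\frac12\int f_{1}\,Q&\ \ge\ \bar\Phi(\sqrt{c})+m_0\left(\int Q-\frac1c\right).\label{eq:tan0}
\end{align}
\end{lemma}

\subsubsection{Proof of Theorem \ref{th:lower}}

We work in the Brownian model and may assume that $c=\Cost$ is finite.

For $c\le9/2$ we use Hoeffding's argument \cite{Hoeffding}. Put $G=p_1W_1(T_1)-p_2W_2(T_2)$ and $J=p_1^2T_1+p_2^2T_2$. The likelihood ratios of the mean vectors $\pm(p_1,-p_2)$ with respect to $(0,0)$ are $e^{\pm G-J/2}$. Under $(0,0)$, Wald's identities and independence given $U$ yield $EG^2=EJ\le c$. By Jensen's inequality,
\begin{equation}\label{eq:hoeff}
2\,\PIS\ge Ee^{-|G|-J/2}\ge e^{-\sqrt c-c/2}.
\end{equation}
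Since $\bar\Phi(x)\le\phi(x)/x$, part (a) follows if $e^{\sqrt c-1}/\sqrt{\pi(c+2)/2}\le1$. This ratio increases in $c$ and is less than $0.97$ at $c=9/2$.

Now let $c\ge9/2$. We will only use that $\Cost\le c$. Let processor $i$ continue until time $\max\{T_i,c/(2p_i)\}$, without changing the selection, and let $Y_i,V_i$ refer to this later time. Then $V_i\le2p_i/c$. The tangent to $1/t$ at $t=c/p_i$ gives
$$V_i=\min\left\{\frac1{T_i},\frac{2p_i}c\right\}\ge\frac{2p_i}c-\frac{p_i^2T_i}{c^2}.$$
Consequently, for all values of the means,
\begin{equation}\label{eq:meanV}
E(V_1+V_2)\ge1/c .
\end{equation}

Condition on the seed. By Fubini's theorem, for almost every seed both stopping times are finite $\bar P$-almost everywhere. Lemma \ref{lm:flat} then provides $\nu_i,\pi_i,q_i,A_i,y_i(\cdot)$ and $\mathcal E_i$. Let $e(\mu_1,\mu_2)$ be the conditional error probability, and put
$$e_1=\tfrac12\avg{e(\theta,\theta-1)+e(\theta,\theta+1)},\qquad
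e_2=\tfrac12\avg{e(\theta-1,\theta)+e(\theta+1,\theta)}.$$

To bound $e_1$, count only errors with $|Y_1|\le M$ and extend the integral over $\theta$ to the whole line. The extension adds at most
$$\int_{|\theta|>M}P_\theta(|Y_1|\le M)\,d\theta=\int_{|y|\le M}\int_{|\theta|>M}\phi_v(y-\theta)\,d\theta\,\nu_1(dy,dv)=O(1)$$
to each integral, because $v\le1$ and $\nu_1^Y$ is uniformly bounded on unit intervals. By \eqref{eq:lr}, the measures $\int P_\theta\otimes P_{\theta\mp1}\,d\theta$ have densities $\phi_{V_1+V_2}(Y_1-Y_2\mp1)$ with respect to $\bar P\otimes\bar P$. Every selection is wrong under one of them, and both densities are at least $\phi_{V_1+V_2}(1+|Y_1-Y_2|)$. Hence
$$2Me_1\ge\int_{|y|\le M}u(y,v)\,\nu_1(dy,dv)-O(1),\qquad
u(y,v):=\frac12\int\phi_{v+v'}(1+|y-y'|)\,\nu_2(dy',dv').$$
For any $x$, the triangle inequality and \eqref{eq:passage} give
\begin{equation}\label{eq:move}
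u(y,v)\ge\frac12\int\phi_{v+v'}(1+|y-x|+|x-y'|)\,\nu_2(dy',dv')
=\frac12\int_0^\infty f_{1+|y-x|}(s)\,q_2(s-v,x)\,ds .
\end{equation}
Equality holds at $x=y$, so $u\le1/2$. We may therefore substitute $y=y_1(\theta)$ to obtain
$$e_1\ge\avg{\int u(y_1(\theta),v)\,\pi_1(y_1(\theta),dv)}-O(1/M).$$

Apply \eqref{eq:move} with $x=y_2(\theta)$, and let $d(\theta)=|y_1(\theta)-y_2(\theta)|$. The function $Q(s)=q_2(s-v,y_2(\theta))$, $s>0$, lies in $[0,1]$ almost everywhere, vanishes for $s>2/c$, and has integral $v+A_2(y_2(\theta))$. Also $\frac12\avg{d^2}\le\mathcal E_1+\mathcal E_2$. Thus \eqref{eq:tan} and Lemma \ref{lm:flat}(b) give
$$e_1\ge\bar\Phi(\sqrt{c+2})+m\left(\avg{E_\theta V_1+E_\theta V_2}+\mathcal E_2-\mathcal E_1-\frac1c\right)-O(1/M).$$
The same inequality holds for $e_2$ with $\mathcal E_1$ and $\mathcal E_2$ exchanged. When we average the two, these terms cancel. The $O(1/M)$ term is uniform in the seed, so we can integrate over the seed and use \eqref{eq:meanV}. This gives $\PIS\ge\bar\Phi(\sqrt{c+2})-O(1/M)$, and letting $M\to\infty$ proves (a).

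For (b), take $c=\max\{\Cost,9/2\}$. For each seed $\nu_1=\nu_2$, so we can take $d\equiv0$. Using \eqref{eq:tan0} instead of \eqref{eq:tan} gives $\PIS\ge\bar\Phi(\sqrt c)$. Hence $c\ge z_\alpha^2>5$, which forces $c=\Cost$. \qed

\begin{remark}
The bound is not caused by including equal means in the definition of $\Cost$. Suppose only that $\sum_ip_i^2ET_i\le c$ whenever $\mu_1-\mu_2$ equals one fixed number $\Delta$. Since $ET_i$ depends only on $\mu_i$, the average of $\sum_ip_i^2E_\theta T_i$ over $|\theta|\le M$ is at most $c(1+|\Delta|/M)$. The proof uses only this average or, in \eqref{eq:hoeff}, a single point $(\theta,\theta)$. So Theorem \ref{th:lower} also holds when cost is measured at any one fixed gap, however large.
\end{remark}

\subsection{The Central Limit Theorem Regime}\label{sec:clt}

We now construct the improved procedure. It has parameters $L,h,\gamma>0$. Put $K=L/\sqrt2$ and
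$$b_1(x)=-b_2(x)=\sqrt2\,\mathrm{dist}(x,2L\mathbb Z)-K,\qquad w=z_\alpha^{-2}-\gamma h^2 .$$
The functions $b_i$ are even zigzags with period $2L$, slopes $\pm\sqrt2$, range $[-K,K]$ and mean zero. We always take $h$ so small that $h^2(K+1)<\min_ip_iw$. Let $U$ be uniform on $[0,2L]$. The \emph{zigzag procedure} stops system $i$ at
\begin{equation}\label{eq:rule}
N_i=\inf\left\{n\ge\max\{2,\delta^{-1}\}:\ \frac{S_i^2(n)}{n\delta^2}\le p_iw-h^2\,b_i\!\left(\frac{\bar X_i(n)}{h\delta}+U\right)\right\}
\end{equation}
and selects the larger sample mean. Dropping the terms in $h^2$ and taking $p_i=1/2$ recovers the parallel rule of \cite{DZ}. Because of the shift $U$, the distribution of $(N_i,\bar X_i(N_i)-\mu_i)$ does not depend on the means.

To describe the same rule in the Brownian model, define
$$\xi_i(r)=\frac1h\bar W_i\!\left(\frac1{p_iw-h^2r}\right)+U,\qquad
\tau_i=\inf\{r:r\ge b_i(\xi_i(r))\},\qquad D=\xi_2(\tau_2)-\xi_1(\tau_1).$$
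Processor $i$ stops at $T_i=(p_iw-h^2\tau_i)^{-1}$, and the sign of $D$ determines the selection. By continuity, $\tau_i=b_i(\xi_i(\tau_i))\in[-K,K]$. Modulo $2L$, the process $\xi_i$ is a standard Brownian motion with a uniform starting point. Hence the distribution of $\tau_i$ depends only on $L$. It is the same for both processors, since $b_2=b_1(\cdot+L)$. We write $\zeta=-E\tau_i$. Expanding $T_i$, we find that for fixed $L$ and small $h^2/w$ the Brownian rule costs
\begin{equation}\label{eq:cost}
\sum_ip_i^2ET_i=\frac1w-\frac{2\zeta h^2}{w^2}+O\!\left(\frac{h^4}{w^3}\right).
\end{equation}

\begin{lemma}\label{lm:zigzag}
There is a random variable $Z\in[0,2K]$, whose distribution depends only on $L$, with the following properties.
\begin{enumerate}
\item[(a)] In the Brownian model with $|\mu_1-\mu_2|=\Delta>0$, we have $P(D=0)=0$, and the error probability is
$$e(\Delta)=E\,\bar\Phi\!\left(\Delta\big/\sqrt{w+h^2Z}\right).$$
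\item[(b)] As $L\to\infty$, $\zeta\to1$, $EZ\to1$ and $Ee^{Z/2}\to2$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. For large $L$ and small $h$, the rule therefore costs as much as a fixed sample in which the difference of the sample means has variance $w+2h^2$. Its error probability is that of a fixed sample with the smaller variance $w+h^2$. Each processor gains by tending to stop where its boundary is low. In a near-tie, however, one boundary is high wherever the other is low.

\begin{theorem}\label{th:clt}
Fix $\alpha\in(0,1/2)$ and take $\gamma=3/2$. There are $L$ and $h$, depending only on $\alpha$ and $p_1$, such that for all noise distributions with finite positive variances the zigzag procedure satisfies
$$\limsup_{\delta\to0}\PIS<\alpha\qquad\text{and}\qquad\lim_{\delta\to0}\Cost<z_\alpha^2 .$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:clt}]
By Lemma \ref{lm:zigzag}(b), we can choose $L$ with $EZ<3/2<2\zeta$. As $h\to0$, Lemma \ref{lm:zigzag}(a), \eqref{eq:passage} and \eqref{eq:cost} give
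$$e(1)=\alpha+\tfrac12f_1(z_\alpha^{-2})\left(EZ-\tfrac32\right)h^2+O(h^4),\qquad
\sum_ip_i^2ET_i=z_\alpha^2+z_\alpha^4\left(\tfrac32-2\zeta\right)h^2+O(h^4).$$
Fix $h$ so small that these are less than $\alpha$ and $z_\alpha^2$, respectively.

Let $\delta\to0$ along a sequence, with means such that $(\mu_1-\mu_2)/\delta\to\pm\Delta$ and $\Delta\in[1,\infty)$. A common translation of the means can be absorbed into $U$, so we may take $\mu_1=0$. By Donsker's theorem, $\bar X_i(\lfloor t\sigma_i^2/\delta^2\rfloor)/\delta\Rightarrow\bar W_i(t)$, jointly in $i$ and uniformly on compact subsets of $(0,\infty)$. By the strong law, $\sup_{n\ge1/\delta}|S_i^2(n)-\sigma_i^2|\to0$.

Almost surely, $\xi_i$ returns to $\xi_i(\tau_i)$ at times $r$ decreasing to $\tau_i$. This holds under $\bar P$ by the strong Markov property, and hence under every $P_\mu$ by \eqref{eq:lr}. At these times $r>b_i(\xi_i(r))$, so the boundary is crossed immediately after it is reached. The stopping time is thus almost surely a continuous functional of the path and the boundary, and
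$$\left(\delta^2N_i/\sigma_i^2,\ \bar X_i(N_i)/\delta\right)_{i=1,2}\Rightarrow\left(T_i,\bar W_i(T_i)\right)_{i=1,2}.$$
The error probability tends to $e(\Delta)\le e(1)$. If instead $|\mu_1-\mu_2|/\delta\to\infty$, it tends to zero, because $(\bar X_i(N_i)-\mu_i)/\delta$ is tight. Passing to subsequences gives $\limsup\PIS\le e(1)$.

It remains to check that $\delta^2N_i$ is uniformly integrable, for which we follow \cite{CR}. Let $a=p_iw-h^2K>0$, $n_0=\lceil\max\{2,\delta^{-1}\}\rceil$ and $N=\min\{N_i,n\}$. If $N>n_0$, the rule did not stop at $N-1$, so $a\delta^2(N-1)(N-2)\le\sum_{k\le N}\varepsilon_{i,k}^2$. Wald's identity gives
$$a\delta^2E[(N-1)(N-2)]\le\sigma_i^2EN+a\delta^2n_0^2 .$$
Hence $E(\delta^2N)^2$ is bounded uniformly in $n$ and in $\delta\le1$, as required.
\end{proof}

\subsection{The Moderate Deviation Regime}\label{sec:md}

We now let both parameters tend to zero, subject to
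\begin{equation}\label{eq:regime}
\alpha\to0,\qquad\delta\log(1/\alpha)\to0 .
\end{equation}
This contains the whole moderate deviation regime of \cite{DZ}, where $\delta^{(1-2\beta)/\beta}\log(1/\alpha)$ is constant for some $\beta\in(1/3,1/2)$. We use the tail condition that \cite{DZ} impose on their sequential procedure.

\begin{assumption}\label{ass:sg}
$E\exp(\lambda\varepsilon_{i,1}^2)<\infty$ for some $\lambda>0$ and $i=1,2$.
\end{assumption}

The guarantee in \cite{DZ} for this regime is $\log\PIS/\log\alpha\to1$. That is too coarse to detect a constant change in cost, so we prove $\PIS\le\alpha$ itself.

\begin{theorem}\label{th:md}
Let $0<\eta<2-2\log2$. There are $\gamma$ and $L$, depending only on $\eta$, such that under Assumption \ref{ass:sg} the zigzag procedure with $h=z_\alpha^{-2}$ satisfies
$$\PIS\le\alpha\qquad\text{and}\qquad\Cost\le z_\alpha^2-\eta$$
eventually along every sequence $(\alpha,\delta)$ satisfying \eqref{eq:regime}.
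\end{theorem}

\subsubsection{Proof of Theorem \ref{th:md}}

We first record a formula for the Brownian model, valid for all admissible $h$ and $w$, which is also used for Lemma \ref{lm:zigzag}. Let $\mathbf E$ denote integration with respect to the measure under which $\xi_1,\xi_2$ are independent standard Brownian motions on $[-K-1,\infty)$, with $\xi_1$ started uniformly on $[-L,L]$ and $\xi_2$ started from Lebesgue measure. Let $\rho_i\in[-K-1,K+1]$ be a stopping time of $\xi_i$, and let $H$ be an event determined by the two paths on $[-K-1,\rho_i]$. Suppose that $\rho_1,\rho_2$ and $H$ are unchanged when both paths are shifted by $2L$. Then
\begin{equation}\label{eq:unfold}
P(H)=h\,\mathbf E\Big[\phi_{w-h^2(\rho_1+\rho_2)}\big(\mu_1-\mu_2+h\xi_2(\rho_2)-h\xi_1(\rho_1)\big);\,H\Big].
\end{equation}
Indeed, by \eqref{eq:lr}, given $U=u$ the stopped path $\xi_i$ has density $h\phi_{p_iw-h^2\rho_i}(h\xi_i(\rho_i)-hu-\mu_i)$ with respect to Brownian motion started from Lebesgue measure. By periodicity, we may restrict the starting point of $\xi_1$ to one period if we let $u$ range over the whole line. Integrating the product of the two densities over $u$ gives \eqref{eq:unfold}.

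Choose $\gamma\in(2\log2,\,2-\eta)$. By Lemma \ref{lm:zigzag}(b), choose $L$ with $Ee^{Z/2}<e^{\gamma/2}$ and $2\zeta-\gamma>\eta$. We have $w=h-\gamma h^2$. Since $Z$ is bounded and $\bar\Phi(x)\sim\phi(x)/x$,
\begin{equation}\label{eq:brownian}
e(1)/\alpha\to e^{-\gamma/2}Ee^{Z/2}<1 .
\end{equation}

To transfer this to the actual samples, we use two standard results. Below, $C$ denotes constants that do not depend on $\alpha$, $\delta$ or the means. First, by the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, a centered i.i.d.\ sequence whose moment generating function is finite near zero can be coupled with a standard Brownian motion $B_i$ so that, for all $N\ge1$ and $x>0$,
$$P\Big(\max_{n\le N}\Big|\sum_{k\le n}\varepsilon_{i,k}-\sigma_iB_i(n)\Big|>C\log N+x\Big)\le Ce^{-x/C}.$$
We do this independently for the two systems and set $W_i(t)=\mu_it/\delta+(\delta/\sigma_i)B_i(t\sigma_i^2/\delta^2)$. Second, Bernstein's inequality, applied to $\sum_k\varepsilon_{i,k}$ and $\sum_k\varepsilon_{i,k}^2$ under Assumption \ref{ass:sg}, gives
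\begin{equation}\label{eq:bern}
P\left(|S_i^2(n)/\sigma_i^2-1|>x\right)\le Ce^{-nx^2/C},\qquad0<x\le1,\ n\ge2 .
\end{equation}

Let $n_i=\sigma_i^2/(p_ih\delta^2)$, and define $r_{i,n}$ by $p_iw-h^2r_{i,n}=\sigma_i^2/(n\delta^2)$. The range $|r_{i,n}|\le K+1$ corresponds to $n=n_i(1+O(h))$, and there $r_{i,n+1}-r_{i,n}=O(\delta^2)$. Fix $\epsilon\in(0,1/5)$. Let $\mathcal G$ be the event that, for $i=1,2$:
\begin{enumerate}
\item[i)] $S_i^2(n)\ge\frac34\sigma_i^2$ for all $n\ge1/\delta$;
\item[ii)] $|S_i^2(n)/\sigma_i^2-1|\le\epsilon h/2$ for $n_i/2\le n\le2n_i$;
\item[iii)] $|\bar X_i(n)/(h\delta)+U-\xi_i(r_{i,n})|\le\epsilon$ for $n_i/2\le n\le2n_i$;
\item[iv)] on $[-K-1,K+1]$, $\xi_i$ oscillates by at most $\epsilon$ between consecutive points $r_{i,n}$.
\end{enumerate}
By \eqref{eq:regime}, $h/\delta\to\infty$, so $n_i=O(\delta^{-3})$. By \eqref{eq:bern}, i) fails with probability at most $Ce^{-1/(C\delta)}$, and ii) fails with probability at most $Cn_ie^{-h/(C\delta^2)}$. Condition iii) holds if the coupling error up to time $2n_i$ is at most $\epsilon\sigma_i^2/(2\delta)$. Condition iv) fails with probability at most $C\delta^{-2}e^{-1/(C\delta^2)}$. Altogether, with $C$ depending on $\epsilon$,
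$$P(\mathcal G^c)\le Ce^{-1/(C\delta)}=o(\alpha).$$

Define $\tau_i^\pm=\inf\{r:r\ge b_i(\xi_i(r))\pm5\epsilon\}$. We claim that eventually, on $\mathcal G$,
\begin{equation}\label{eq:sandwich}
\tau_i^-\le r_{i,N_i}\le\tau_i^+ .
\end{equation}
By i), the rule cannot stop at any $n\le n_i/2$. For $n_i/2\le n\le2n_i$, conditions ii) and iii) turn the inequality in \eqref{eq:rule} into $r_{i,n}\ge b_i(\xi_i(r_{i,n}))$, up to an error of at most $(1+\sqrt2)\epsilon$. This gives the lower bound in \eqref{eq:sandwich}. By iv), at the last point $r_{i,n}\le\tau_i^+$ we have $r_{i,n}-b_i(\xi_i(r_{i,n}))\ge(5-\sqrt2)\epsilon-O(\delta^2)$. The rule has therefore stopped by then, which proves the claim. By continuity and the immediate crossing noted in the proof of Theorem \ref{th:clt}, $\tau_i^\pm\to\tau_i$ almost everywhere as $\epsilon\to0$.

Suppose that $\Delta=(\mu_1-\mu_2)/\delta\ge1$; the other sign is treated in the same way. Let $\omega$ be $2\epsilon$ plus the sum of the oscillations of the $\xi_i$ over $[\tau_i^-,\tau_i^+]$. By iii) and \eqref{eq:sandwich}, an incorrect selection on $\mathcal G$ implies $D\ge-\omega$. The error probability is thus at most
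$$e(1)+P(-\omega\le D<0)+o(\alpha).$$
Apply \eqref{eq:unfold} with $\rho_i=\tau_i^+$, and write $D^+=\xi_2(\tau_2^+)-\xi_1(\tau_1^+)\ge D-\omega$. The variance in \eqref{eq:unfold} is $v=h+O(h^2)$. The inequality $x^2/(2v)\ge x/h-v/(2h^2)$ gives
$$h\phi_v(\Delta+hD^+)\le C\sqrt h\,e^{-1/(2h)}e^{-D^+}\le C'\alpha\,e^{-D^+},$$
with $C'$ independent of $\epsilon$. Hence
$$P(-\omega\le D<0)\le C'\alpha\,\mathbf E\left[e^{2\omega};-\omega\le D<0\right].$$
The last integral depends only on $\epsilon$ and $L$, and its integrand tends to zero almost everywhere as $\epsilon\to0$. Let $\Omega$ be one plus the sum of the oscillations of the two paths over $[-K-1,K+1]$, and let $D_0$ be the difference of their starting points. The integrand is at most $e^{2\Omega}1\{|D_0|\le2\Omega\}$, whose integral is $E[4\Omega e^{2\Omega}]<\infty$. Dominated convergence and \eqref{eq:brownian} now give $\limsup\PIS/\alpha<1$.

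Finally, for $n\ge2n_i$ the event $N_i>n$ eventually implies $S_i^2(n)>\frac32\sigma_i^2$. By \eqref{eq:bern} and the bound on $P(\mathcal G^c)$, we get $\delta^2E[N_i;\mathcal G^c]\to0$. Then \eqref{eq:sandwich} yields
$$\Cost\le\sum_ip_i^2E\frac1{p_iw-h^2\tau_i^+}+o(1)=z_\alpha^2+\gamma+E\tau_1^++E\tau_2^++o(1).$$
The expectations $E\tau_i^+$ depend only on $\epsilon$ and $L$, and they tend to $-\zeta$ as $\epsilon\to0$. Hence $\limsup(\Cost-z_\alpha^2)\le\gamma-2\zeta<-\eta$. \qed

\section{Comparison of the Bounds}\label{sec:compare}

For normal samples, let $\Cost^*$ be the infimum of $\Cost$ over separated procedures with $\PIS\le\alpha$. In the regime \eqref{eq:regime}, Theorems \ref{th:lower} and \ref{th:md} give
\begin{equation}\label{eq:final}
z_\alpha^2-2\ \le\ \Cost^*\ \le\ z_\alpha^2-(2-2\log2)+o(1).
\end{equation}
The lower bound allows known variances, while the upper bound does not use them. The gap of $2\log2$ in cost corresponds to a factor of $2$ in error probability, and we leave it open.

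Since $z_\alpha^2=2\log(1/\alpha)-\log\log(1/\alpha)+O(1)$, the same expansion holds for $\Cost^*$. The moderate deviation sample sizes $4\sigma_i^2\log(1/\alpha)/\delta^2$ of \cite{DZ} cost $2\log(1/\alpha)$ when $p_i=1/2$. Without communication, their cost can therefore be reduced by $\log\log(1/\alpha)+O(1)$ and by no more.

\subsection{Procedures with Communication}

Separation is essential in Theorem \ref{th:lower}. In the Brownian model, processors that communicate can monitor $W(t)=p_1W_1(t/p_1)-p_2W_2(t/p_2)$ at cost $t$. This process has drift $\mu_1-\mu_2$ and unit variance. Let $a=\log(1/\alpha)\ge1$. The triangular test of \cite{Anderson} stops when $|W(t)|\ge a-t/2$ and selects by the sign of $W$. Its PIS is at most $\alpha$, because $e^{-W(t)+t/2}$ is a supermartingale when the drift is at least $1$. It always stops by time $2a$. For every drift, it stops by time $2a-\sqrt a$ with probability at least $2\bar\Phi(1/2)>1/2$. Its cost is thus at most $2a-\sqrt a/2$, which is below $z_\alpha^2$ by a term of order $z_\alpha$ as $\alpha\to0$.

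\subsection{Numerical Comparison}

Table \ref{tab:num} evaluates the two costs from \cite{DZ} and two lower bounds. Hoeffding's bound, obtained by solving \eqref{eq:hoeff}, is $\big(\sqrt{1+2\log(1/(2\alpha))}-1\big)^2$. It is the stronger bound for moderate $\alpha$, and Theorem \ref{th:lower} overtakes it near $\alpha=0.003$. The guarantees for the zigzag procedure are asymptotic, and we make no claim about the size of its saving at the levels in the table.

\begin{table}[htb]
\centering
\caption{Normalized costs and lower bounds for separated procedures with normal samples.\label{tab:num}}
\begin{tabular}{lrrrr}
\hline
$\alpha$ & $2\log(1/\alpha)$ & $z_\alpha^2$ & Theorem \ref{th:lower}(a) & Hoeffding\\ \hline
$10^{-2}$ & 9.21 & 5.41 & 3.41 & 3.88\\
$10^{-3}$ & 13.82 & 9.55 & 7.55 & 7.10\\
$10^{-6}$ & 27.63 & 22.60 & 20.60 & 17.81\\
$10^{-9}$ & 41.45 & 35.97 & 33.97 & 29.24\\ \hline
\end{tabular}
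\end{table}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lm:flat}]
(a) Let $s>0$. By the strong Markov property under $\bar P$, $q(s,\cdot)$ is the density of $\bar W(1/s)$ on the event $\{T<1/s\}$. The distribution of $\bar W(1/s)$ is Lebesgue measure, so $q(s,\cdot)\le1$ almost everywhere. By Fatou's lemma $q(s,\cdot)$ is lower semicontinuous, so the bound holds everywhere. Next, \eqref{eq:lr} gives
\begin{equation}\label{eq:unity}
\int\phi_v(y-\mu)\,\nu(dy,dv)=P_\mu(T<\infty)=1\quad\text{for almost every }\mu .
\end{equation}
Convolving with $\phi_{-s}$ gives $q(s,x)=1$ for $s<0$. If $I$ has length one, $y\in I$ and $v\le1$, then $\int_I\phi_v(y-\mu)\,d\mu\ge\frac12-\bar\Phi(1)>\frac13$. Integrating \eqref{eq:unity} over $I$ gives $\nu^Y(I)\le3$.

(b) We have $0\le A\le1$ and $A(x)=\int g_v(x-y)\,\nu(dy,dv)$, where $g_v=\int_0^v\phi_s\,ds$. In the sense of distributions, $g_v''/2$ is $\phi_v$ minus a unit mass at zero. Thus \eqref{eq:unity} gives
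$$\tfrac12A''=\text{Lebesgue measure}-\nu^Y .$$
Both sides are locally finite measures, and $A$ is continuous by (a) and dominated convergence. In particular $A''\le2$, so $0\le A(x\pm1)\le A(x)\pm A'(x)+1$ and $|A'|\le2$. The function $F(x)=x-A'(x)/2$ is therefore nondecreasing, with $dF=\nu^Y$ and $|F(x)-x|\le1$. Let $y(\cdot)$ be its generalized inverse.

Each of the three quantities
$$\int_{-M}^M\int v\,\pi(y(\theta),dv)\,d\theta,\qquad\int_{-M}^ME_\theta V\,d\theta,\qquad\int_{-M}^MA(x)\,dx$$
equals $\int_{|y|\le M}v\,\nu(dy,dv)+O(1)$. For the first, use $|y(\theta)-\theta|\le1$. In the other two, the indicator of $\{|y|\le M\}$ is replaced by its convolution with normal densities of variance at most one. This changes it by at most $2\bar\Phi(||y|-M|)$, which has $\nu^Y$-integral $O(1)$ by (a).

Now integrate along the Lipschitz curve $\{(x,\theta):F(x-)\le\theta\le F(x+),\ |\theta|\le M\}$. On this curve $x=y(\theta)$ holds $d\theta$-almost everywhere, and $\theta-x=-A'(x)/2$ holds $dx$-almost everywhere. Since $A$ and $\theta-x$ are bounded, integration by parts gives
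$$\int A(x)\,d(\theta-x)=2\int(\theta-x)^2\,dx+O(1),\qquad\int(\theta-x)^2\,d(\theta-x)=O(1).$$
Hence $\int A(x)\,d\theta=\int A(x)\,dx+2\int(\theta-x)^2\,d\theta+O(1)$. Dividing by $2M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tangent}]
Let $R(y)=\bar\Phi(\sqrt{2+1/y})$ for $y>0$ and $R(y)=0$ for $y\le0$. With $t=2+1/y$, we have $R'(y)=(t-2)^2\phi(\sqrt t)/(2\sqrt t)$, and $R''(y)$ has the sign of $t^2-5t-2$. So $R$ is convex to the left of a point $y^*>1/4>1/c$ and concave to its right. Put $m=R'(1/c)$. We claim that
\begin{equation}\label{eq:line}
R(y)\ge R(1/c)+m(y-1/c)\qquad\text{for all }y\le2/c .
\end{equation}
Given the shape of $R$, it suffices to check $y=2/c$. Substituting $t=c+2-cu$ and using $(1-x)^{-1/2}\ge e^{x/2}$ and $c\ge9/2$, we get
$$R(2/c)-R(1/c)=\frac mc\int_0^{1/2}e^{cu/2}\left(1-\frac{cu}{c+2}\right)^{-1/2}du\ge\frac mc\int_0^{1/2}e^{2.59u}\,du>\frac mc .$$

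Let $a=1+d$. The function $r\phi(r)$ decreases for $r\ge1$. If $a^2/3\le s\le2/c$, then $r=a/\sqrt s$ lies in $[1,\sqrt3]$, and
$$f_a(s)=\frac{r\phi(r)}s\ge\frac c2\sqrt3\,\phi(\sqrt3)>0.07c,\qquad\text{whereas}\qquad
2m\le c\sqrt{c+2}\,\phi(\sqrt{c+2})<0.04c .$$
Since $f_a$ increases from zero on $(0,a^2/3]$, the set $\{s\in(0,2/c]:f_a(s)<2m\}$ is an interval with endpoints $0$ and some $v\le2/c$. By \eqref{eq:passage},
$$\int\left(\tfrac12f_a-m\right)Q\ge\int_0^v\left(\tfrac12f_a-m\right)=\bar\Phi\left(\frac{1+d}{\sqrt v}\right)-mv .$$
Let $y=v-d^2/2$. If $y>0$, the Cauchy--Schwarz inequality gives $(1+d)^2\le(1/y+2)(y+d^2/2)$. Thus $\bar\Phi((1+d)/\sqrt v)\ge R(y)$, which also holds trivially if $y\le0$. Now \eqref{eq:line} gives \eqref{eq:tan}.

For \eqref{eq:tan0}, put $m_0=f_1(1/c)/2$. We have $1/c<1/3$ and $f_1(2/c)/f_1(1/c)=2^{-3/2}e^{c/4}>1$. By unimodality, $f_1\le2m_0$ on $(0,1/c]$ and $f_1\ge2m_0$ on $[1/c,2/c]$. Hence $\int(\frac12f_1-m_0)Q\ge\bar\Phi(\sqrt c)-m_0/c$.
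\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:zigzag}]
The time $\tau_i$ is the hitting time of a Root barrier \cite{Root}, and we use the time reversal familiar from that theory (see \cite{CoxWang}). For an independent standard Brownian motion $B$, define
$$Z_i(x)=\max_{s\ge0}\{b_i(x)-b_i(x+B(s))-s\}\in[0,2K],\qquad Z=Z_2(\xi_1(\tau_1)).$$
Start $\xi_i$ from Lebesgue measure, and let $\chi_i$ be the distribution of $(\xi_i(\tau_i),\tau_i)$. Reverse time from $\xi_i(r)=x$. The event $\{\tau_i\le r\}$ becomes the event that $r-s\ge b_i(x+B(s))$ for some $s\ge0$. Computing the same measure forwards by the strong Markov property, we obtain, for almost every $(r,x)$,
\begin{equation}\label{eq:reverse}
\int_{t<r}\phi_{r-t}(x-y)\,\chi_i(dy,dt)=P\left(b_i(x)-Z_i(x)\le r\right).
\end{equation}
Averaging over a period shows that, for a uniform starting point, $\tau_i$ is distributed as $b_i(X)-Z_i(X)$ with $X$ uniform on $[0,2L]$. Hence $\zeta=EZ_i(X)$.

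(a) The event $\xi_2(\tau_2)=x$ implies $\xi_2(b_2(x))=x$, which is a null event. So $D\ne0$ almost everywhere. Since the $b_i$ are even, reflecting both paths changes $D$ to $-D$ and preserves $\tau_1,\tau_2$. For either sign of $\mu_1-\mu_2$, \eqref{eq:unfold} therefore gives
\begin{equation}\label{eq:sym}
e(\Delta)=\frac h2\,\mathbf E\,\phi_{w-h^2(\tau_1+\tau_2)}(\Delta+h|D|).
\end{equation}
Fix $t_1\in[-K,K]$. Apply \eqref{eq:passage} with the substitution $s=w-h^2(t_1+r)$, and then \eqref{eq:reverse}. For almost every $x$,
\begin{align*}
&\frac h2\int\phi_{w-h^2(t_1+t)}(\Delta+h|y-x|)\,\chi_2(dy,dt)\\
&\qquad=\frac{h^2}2\int_{-\infty}^{w/h^2-t_1}f_\Delta\big(w-h^2(t_1+r)\big)\,P\big(b_2(x)-Z_2(x)\le r\big)\,dr\\
&\qquad=E\,\bar\Phi\left(\Delta\Big/\sqrt{w-h^2\big(t_1+b_2(x)-Z_2(x)\big)}\right).
\end{align*}
The first and last expressions are continuous in $x$, so they agree for all $x$. In \eqref{eq:sym} we have $x=\xi_1(\tau_1)$ and $t_1=\tau_1=b_1(x)=-b_2(x)$. This proves (a).

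(b) Each of the variables $\max_s\{\pm\sqrt2B(s)-s\}$ is exponential with mean one. Their maximum $Z^*$ dominates every $Z_i(x)$, and $Ee^{Z^*/2}\le4$. In these maxima, and in the definition of $Z_i(x)$, only times $s$ with $s\le\sqrt2|B(s)|$ matter. Almost surely these times form a bounded set. Let $B^*$ be the maximum of $|B|$ on this set. If $\mathrm{dist}(x,L\mathbb Z)>B^*$, then $b_i$ is linear on the relevant range, and
$$Z_i(x)=\max_{s\ge0}\{-b_i'(x)B(s)-s\}.$$
As $L\to\infty$, $\mathrm{dist}(X,L\mathbb Z)\to\infty$ in probability. The same holds for $\xi_1(\tau_1)$, because it lies within $O_P(\sqrt L)$ of $\xi_1(-K)$, which is uniform modulo $2L$. Both points are independent of $B$. So $Z_i(X)$ and $Z$ converge in distribution to an exponential variable with mean one, and domination by $Z^*$ gives the three limits.
\end{proof}

\end{document}
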